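\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Old}{\texttt{pFedMe}\xspace}
\newcommand{\New}{\texttt{pFedSME}\xspace}

\title{Personalized Federated Learning with Soft Moreau Envelopes:\\
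Two Moments of a Log-Concave Population\\ Suffice for Every Convex Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Personalized federated learning (FL) methods such as \Old summarize a federation by one reference model and a quadratic penalty. We determine how much is lost by so small a summary. The benchmark is an oracle that knows the whole distribution of the clients' models, which may be any log-concave law on $\R^d$. We replace the minimum in the Moreau envelope by a soft minimum. For \emph{every} model with a convex negative log-likelihood, every feature distribution and every sample size, the resulting cumulative excess loss is at most $\mathcal O(\log^2 d)$ times that of the oracle, plus $\mathcal O(\log d)$. No smoothness, strong convexity, Lipschitz or margin condition is needed. The factor is optimal: every method that knows only the mean and covariance of the population loses $\Omega(\log^2 d)$, already for multinomial logistic regression. The exact proximal step has no such guarantee, since it can make $\Omega(d)$ classification mistakes where the soft step makes $\mathcal O(\log^3 d)$.
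\end{abstract}

\section{Introduction}

A client in federated learning (FL) \cite{mcmahan} usually has too little data to learn alone, and differs too much from the others to use a common model. Dinh, Tran and Nguyen \cite{pfedme} proposed a simple compromise, \Old. The server keeps a reference model $w$, and client $i$ minimizes its own loss plus $\frac\lambda2\norm{\theta-w}^2$. The optimal value is the Moreau envelope of the loss, and the server minimizes the average envelope.

Their analysis concerns the speed at which this objective is minimized. How useful the resulting personalization is, they leave to experiments. The most that a federation could ever teach a new client is the population law $\rho$ of the clients' models. A reference model and a quadratic penalty encode only two moments of $\rho$. This leads to the question studied here: \emph{How much better could a client do if it knew the whole population?}

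Some hypothesis on $\rho$ is needed, since one reference model cannot describe many separated clusters. We formalize the picture in \cite{pfedme}, of clients spread around a central point, by assuming that $\rho$ is log-concave. This allows skewed and dependent coordinates, exponential tails, and the uniform law on any convex body. Such a law can have relative entropy of order $d$ from every Gaussian. A change-of-prior argument therefore charges each client an extra loss of order $d$, which is roughly the cost of learning alone. It says nothing in the regime where personalization matters, in which the oracle's excess loss is far below $d$.

\textbf{Our key contributions} are the following. First, we prove that a \emph{soft} Moreau envelope is within a factor $\mathcal O(\log^2 d)$ of the oracle (Theorem~\ref{th:main}). The comparison holds for each log-concave population and each convex loss separately, and one penalty serves all losses and sample sizes. The losses may be nonsmooth or infinite, so noiseless classification is included.

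Second, we show that $\Theta(\log^2 d)$ is the exact price of a two-moment summary (Theorem~\ref{th:lower}). We also show that the gap becomes nearly linear in $d$ if the soft step is replaced by the proximal step, or if either convexity hypothesis is dropped (Propositions~\ref{pr:prox} and~\ref{pr:needed}).

Finally, we show that the federation can learn the summary. Given the metric of the penalty, a \Old-type server update reaches the guarantee of Theorem~\ref{th:main} without bounded-variance or bounded-diversity assumptions (Theorem~\ref{th:alg}). If the metric is unknown too, $\tilde{\mathcal O}(d^2)$ clients suffice information-theoretically (Corollary~\ref{co:net}).

\section{Related Work}

\textbf{Statistical guarantees for personalized FL.} The optimization complexity of quadratically penalized personalization is studied in \cite{pfedme,hanzely}. Minimax rates for smooth, strongly convex losses under a bound on heterogeneity appear in \cite{chen,yu}. These are worst-case rates over populations. For linear regression, \cite{cheng} computes the asymptotic risk of \Old. Quadratic penalties are Bayes-optimal when both the population and the noise are Gaussian \cite{liu,balcan}. Our result requires neither to be Gaussian.

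\textbf{Soft envelopes and Bayesian prediction.} The soft envelope itself is not new. It is the negative local entropy of \cite{entropysgd} and the negative log marginal likelihood of a Gaussian hierarchical model, a model used for FL in \cite{fedpop,ozkara}. Sampling its inner distribution is the restricted Gaussian oracle of \cite{rgo}. The identity between Bayes regret and mutual information is classical \cite{hopper}, as are its uses for mistake bounds \cite{hks} and for learning a prior from many tasks \cite{baxter}. Known regret bounds for Bayesian mixtures in generalized linear models \cite{kakade,foster} depend on the dimension and on norm or curvature bounds, and do not compare with the regret under the true prior. Aras et al.\ \cite{aras} bound mutual information for log-concave priors through Fisher information, which is not available for the models allowed here.

\textbf{Log-concave measures and Gaussians.} We use two recent theorems: the solution of Bourgain's slicing problem by Klartag and Lehec \cite{slicing}, and a third-moment bound of Letwin \cite{letwin} (see also \cite{chenklartag,bizeul}). By \cite{bobkov}, slicing bounds the relative entropy from a log-concave law to a Gaussian by $\mathcal O(d)$. The resulting additive $\mathcal O(d)$ is the best earlier comparison with the oracle that we know in our generality. Lemma~\ref{le:compare} adapts the comparisons of expected norms due to Eldan and Lehec \cite{eldanlehec} and to Bizeul and Klartag \cite{bizeulklartag,bizeul}, and follows their use of stochastic localization \cite{eldan}. Our main new step is Lemma~\ref{le:envelope}, which applies such a comparison to the \emph{posterior}. This lets it reach sets of exponentially small prior mass.

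\section{Personalized Federated Learning with Soft Moreau Envelopes (\New)}

\subsection{\New: Problem Formulation}

Logarithms are natural, $\norm{v}_M^2=v^\top Mv$, and $C,c>0$ denote universal constants. We write $I$ for mutual information and $\KL$ for relative entropy. Convex functions take values in $(-\infty,\infty]$. Clients are independent copies of the following experiment, and we omit the client index when only one is involved.

\begin{assumption}[Log-concave population]\label{as:pop}
The client's true model $\theta^*$ has a log-concave density $\rho$ on $\R^d$, with mean $w^*$ and covariance $\Sigma$.
\end{assumption}

\begin{assumption}[Convex loss]\label{as:loss}
At step $j=1,\dots,n$ the client receives a feature $x_j$ and then a label $y_j\sim p_{\theta^*}(\cdot\mid x_j)$. Given the past, $x_j$ is independent of $\theta^*$, and its law is otherwise arbitrary. The loss $\tilde f(\theta;x,y)=-\log p_\theta(y\mid x)$ is convex in $\theta$.
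\end{assumption}

If the model is defined only on a convex set carrying $\rho$, we put $p_\theta=0$ outside it. Assumption~\ref{as:loss} covers the multinomial logistic regression used in \cite{pfedme}, all natural exponential families, linear regression with log-concave noise, and noiseless linear classification. Features may be chosen adaptively, or drawn from a client-specific distribution that is independent of $\theta^*$. We write $\D=(x_j,y_j)_{j\le n}$ for the data and $f(\theta)=\sum_{j\le n}\tilde f(\theta;x_j,y_j)$ for the \emph{total} loss.

A predictor announces a (sub-)probability density $q_j(\cdot\mid x_j)$ before it sees $y_j$. Its \emph{regret} is its expected cumulative excess loss,
\[
\Reg(q)=\E\sum_{j=1}^n\log\frac{p_{\theta^*}(y_j\mid x_j)}{q_j(y_j\mid x_j)}\ \ge 0 .
\]
Each label is predicted before it is used for training, so the regret is the area under the learning curve. The best predictor is the Bayes rule for $\rho$, and by the chain rule its regret is \cite{hopper}
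\[
\Reg^*=\inf_q\Reg(q)=I(\theta^*;\D).
\]
Other clients are independent of this one. Hence no FL method has regret below $\Reg^*$, whatever its number of clients, communication or computation.

With a positive definite matrix $\Lambda$ in place of the scalar $\lambda$, the envelope of \Old is $\min_\theta\{f_i(\theta)+\frac12\norm{\theta-w}_\Lambda^2\}$. Replacing the minimum by a soft minimum gives the bi-level problem
\[
\New:\quad \min_{w}\ \frac1N\sum_{i=1}^NF_i(w),\qquad
F_i(w)=-\log\E_{\theta\sim\Nor(w,\Lambda^{-1})}\,e^{-f_i(\theta)} .
\]
After $j$ samples, a client's inner solution is the distribution
\[
\nu_j(d\theta)\ \propto\ \exp\Bigl(-\sum_{l\le j}\tilde f(\theta;x_l,y_l)-\tfrac12\norm{\theta-w}_\Lambda^2\Bigr)d\theta .
\]
Its mode is the proximal point used by \Old. We take its mean $\bar\theta_j$ as the \emph{personalized model}, and we predict label probabilities by
\begin{equation}\label{eq:pred}
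q_j(y\mid x)=\int p_\theta(y\mid x)\,\nu_{j-1}(d\theta).
\end{equation}
Let $\Reg(w)$ denote the regret of this predictor.

\begin{proposition}\label{pr:basic}
The soft envelope $F$ of a client satisfies
\[
\nabla F(w)=\Lambda(w-\bar\theta_n),\qquad 0\preceq\nabla^2F\preceq\Lambda,\qquad
F(w)=-\sum_{j=1}^n\log q_j(y_j\mid x_j).
\]
In particular, $\Reg(w)=\E[F(w)-f(\theta^*)]$.
\end{proposition}

These facts are standard. The first two are the properties of the Moreau envelope on which \cite{pfedme} relies. The third says that the server's objective is exactly the loss that the clients incur.

\subsection{\New: Algorithm}

Algorithm~\ref{alg} runs stochastic gradient descent on the soft envelopes, in the metric $\Lambda$, with $S$ new clients per round. Each client downloads one vector and uploads one vector. Locally it needs expectations under the strongly log-concave laws $\nu_j$. These can be approximated by sampling, and we analyze their exact values.

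\begin{algorithm}[ht]
\caption{\New: Personalized FL with Soft Moreau Envelopes}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} $T$, $S$, $\Lambda$, $\beta$, $w_0$
\For{$t=0$ to $T-1$}
\State The server sends $w_t$ to a set $\mathcal S^t$ of $S$ new clients
\For{each $i\in\mathcal S^t$}
\State Client $i$ predicts its labels by \eqref{eq:pred} with $w=w_t$, and uploads its final mean $\bar\theta_{i,n}$
\EndFor
\State $w_{t+1}=(1-\beta)w_t+\frac\beta S\sum_{i\in\mathcal S^t}\bar\theta_{i,n}$
\EndFor
\end{algorithmic}
\end{algorithm}

The analysis uses two numbers $\kappa_d$ and $\lambda_d$, each a universal multiple of $\log(2d)$ and fixed in \eqref{eq:const}. We call $\Lambda$ \emph{calibrated} if
\[
\lambda_d\,\Sigma^{-1}\preceq\Lambda\preceq4\lambda_d\,\Sigma^{-1}.
\]
The penalty is thus stronger, by a factor of order $\log d$, than matching the covariance would suggest. When $\Sigma$ is a multiple of the identity, the scalar penalty of \cite{pfedme} is calibrated for a suitable $\lambda$.

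\section{\New: Regret Analysis}

We begin with two lemmas. The first says that a log-concave law behaves like a Gaussian, from above and from below, up to a factor $\kappa_d$ in variance.

\begin{lemma}[Gaussian comparison]\label{le:compare}
Let $X$ have a log-concave density on $\R^d$, with mean $m$ and covariance $A$.
\begin{enumerate}
\item[(a)] For every random object $\D$ jointly distributed with $X$,
\[
\E\norm[\big]{\E[X\mid\D]-m}_{A^{-1}}^2\le4\kappa_d\,I(X;\D)+2 .
\]
\item[(b)] If $f$ is convex with $\E f(X)<\infty$, and $G\sim\Nor(m,\Gamma)$ with $0\prec\Gamma\preceq A/\kappa_d$, then
\[
\Pp\bigl(f(G)\le\E f(X)\bigr)\ge\tfrac14 .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Envelope inequality]\label{le:envelope}
Let Assumption~\ref{as:pop} hold and let $\Lambda\succeq\lambda_d\Sigma^{-1}$. Let $f$ be any convex function, with soft envelope $F$. For every $w$ and every law $\nu$ with finite second moments and mean $m_\nu$,
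\[
F(w)\le\E_\nu f+4\,\KL(\nu\,\|\,\rho)+2\norm{m_\nu-w}_\Lambda^2+3 .
\]
\end{lemma}

The usual variational formula for $F$ involves the divergence from $\nu$ to the Gaussian. In Lemma~\ref{le:envelope} the divergence is to the true population, which the envelope does not know. The price is the term in the mean of $\nu$, and Lemma~\ref{le:compare}(a) controls it.

\begin{theorem}[Two moments suffice]\label{th:main}
Let Assumption~\ref{as:pop} hold, let $\Lambda$ be calibrated, and let $\norm{w-w^*}_{\Sigma^{-1}}\le1$.
\begin{enumerate}
\item[(a)] Let $\D$ have any joint law with $\theta^*$, and let $f$ be a convex function determined by $\D$ with $\E|f(\theta^*)|<\infty$. Then
\[
\E F(w)\le\E f(\theta^*)+C\log^2(2d)\,I(\theta^*;\D)+C\log(2d).
\]
\item[(b)] Under Assumption~\ref{as:loss}, for every $n$,
\[
\Reg(w)\le\mathcal B:=C\log^2(2d)\,\Reg^*+C\log(2d).
\]
\end{enumerate}
\end{theorem}

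Part (a) does not require the model to be well specified. Part (b) implies guarantees for test loss and for the accuracy of the single model $\bar\theta_j$.

\begin{corollary}\label{co:test}
In the setting of Theorem~\ref{th:main}(b):
\begin{enumerate}
\item[(a)] Suppose that the features are i.i.d., and let $r_j^*$ be the oracle's expected excess test loss after $j$ samples. Then $\frac1n\sum_{j\le n}q_j$ has expected excess test loss at most
\[
C\log^2(2d)\cdot\frac1n\sum_{j<n}r_j^*+\frac{C\log(2d)}n .
\]
\item[(b)] Suppose that there are $K$ labels, and that some classifier, which may know $\rho$, makes $M^*$ mistakes in expectation. Predicting a most likely label under $\bar\theta_{j-1}$ at step $j$ makes at most
\[
C\log^2(2d)\bigl(1+M^*\log((n+1)K)\bigr)
\]
mistakes in expectation.
\end{enumerate}
\end{corollary}

\begin{remark}
Theorem~\ref{th:main} extends in two ways. First, suppose that the features are not adaptive, and that given them $f$ depends on $\theta$ through $k\le d$ linear functionals. For a linear classifier one can take $k=\min\{d,nK\}$. Conditioning on the features and applying the theorem to this marginal replaces $d$ by $k$, both in the calibration and in the bound. Second, suppose that $\rho=\sum_l\alpha_l\rho_l$ is a mixture of $k$ log-concave clusters. Mix $k$ predictors, each calibrated to one cluster, with uniform prior weights. This adds at most $\log k$ to the regret, and $\sum_l\alpha_l\Reg^*(\rho_l)\le\Reg^*(\rho)$ by concavity of mutual information in the prior. The regret is therefore at most $\mathcal B+\log k$.
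\end{remark}

We next remove the knowledge of $w^*$, and then that of $\Sigma$.

\begin{theorem}[Learning the reference model]\label{th:alg}
Let Assumptions~\ref{as:pop} and~\ref{as:loss} hold, let $\Lambda$ be calibrated, and let $0<\beta\le1/6$. For every $w_0$, the average regret of the $ST$ clients in Algorithm~\ref{alg} satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\,\Reg(w_t)\le2\mathcal B+\frac{\norm{w_0-w^*}_\Lambda^2}{\beta T}+\frac{2\beta d}S .
\]
In particular, it is $\mathcal O(\mathcal B)$ when $\beta=1/6$, $S\ge d$ and $T\ge\norm{w_0-w^*}_{\Sigma^{-1}}^2$.
\end{theorem}

\begin{corollary}[Learning both moments]\label{co:net}
Let Assumptions~\ref{as:pop} and~\ref{as:loss} hold, with $\norm{w^*}\le B$ and $B^{-2}I\preceq\Sigma\preceq B^2I$ for some $B\ge2$. There is a method that knows only $B$ and the loss, serves $N$ clients in sequence, and has average regret at most $\mathcal B+Cd^2(\log B)/N$.
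\end{corollary}

\begin{remark}
Neither result needs the clients' models to be identifiable from their data, and both allow $n=1$. The method of Corollary~\ref{co:net} aggregates over a net of penalties, and we do not claim that it is computationally efficient.
\end{remark}

\section{Lower Bounds and Discussion}

\subsection{Effect of the dimension}

A law is \emph{isotropic} if it has mean zero and identity covariance. A method that knows only two moments must use the same predictor for all isotropic populations.

\begin{theorem}[The factor $\log^2d$ is optimal]\label{th:lower}
For every sufficiently large $d$ there are a multinomial logistic model with scores affine in $\theta\in\R^d$, a fixed feature sequence, and a finite family of isotropic log-concave populations with the following property. Every population in the family has $\Reg^*\ge d^{1/4}$, and every predictor $q$ satisfies
\[
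\Reg(q)\ge c\log^2d\cdot\Reg^*
\]
for at least one of them.
\end{theorem}

Since $\Reg^*\ge d^{1/4}$, the additive term in Theorem~\ref{th:main} plays no role here. The two logarithms have different sources. A population can have hard walls, as the cube does, and a Gaussian fits inside them only if its variance is reduced by a factor of order $\log d$. A population can also have exponential tails, in which the squared displacement of the posterior mean exceeds the information by a factor of order $\log d$. The hard instance has both.

\subsection{Comparison with the exact envelope}

The proximal step fails even when the population is exactly Gaussian.

\begin{proposition}\label{pr:prox}
Let $d\ge2$, $\rho=\Nor(0,I_d)$ and $n=d-1$. For every $w$ and $\lambda>0$ there is a binary logistic model with affine scores in which some classifier makes at most $2$ mistakes in expectation, while the proximal models
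\[
\hat\theta_j=\arg\min_\theta\Bigl\{\sum_{l\le j}\tilde f(\theta;x_l,y_l)+\frac{\lambda^{(j)}}2\norm{\theta-w}^2\Bigr\}
\]
make at least $0.15\,n$ mistakes in expectation, for every schedule $\lambda^{(j)}\ge\lambda$.
\end{proposition}

By Corollary~\ref{co:test}(b), the calibrated soft models make $\mathcal O(\log^3d)$ mistakes on the same instance. The proximal point stops at the edge of the region that fits the data, whereas the mean lies well inside it.

\subsection{Effect of the assumptions}

\begin{proposition}\label{pr:needed}
Let $d$ be sufficiently large.
\begin{enumerate}
\item[(a)] There are a convex loss and a family of isotropic populations, not log-concave, with $\Reg^*\le\log(2d)$, over which every predictor has worst-case regret at least $cd$.
\item[(b)] There are a nonconvex loss and a family of isotropic log-concave populations with $\Reg^*\le1$, over which every predictor has worst-case regret at least $cd$.
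\end{enumerate}
\end{proposition}

\section{Conclusion}

For log-concave populations and convex losses, one reference model and one quadratic penalty retain what a federation can teach a client up to a factor $\Theta(\log^2d)$ in regret, provided that the inner minimum is softened. The guarantees concern the whole learning curve, not its last point, and we have not optimized the constants. Two questions remain open. One is whether the metric can be learned in polynomial time for every convex loss. The other is whether a richer summary, learned from polynomially many clients, can reduce the factor to a constant.

\appendix
\section{Proof of the Results}

We first state the known results that we use, and then prove the statements in their order of appearance. A convex function differs from its lower semicontinuous hull only on a Lebesgue null set. In the proofs of the two lemmas we may therefore assume that $f$ is lower semicontinuous.

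\subsection{Review of useful existing results}

Linear images of log-concave laws are log-concave. We also use the following.

\begin{proposition}[Classical bounds]\label{pr:classical}\leavevmode
\begin{enumerate}
\item[(a)] \cite[Section 5]{lovasz} A real isotropic log-concave variable $U$ has density at most $1$, and $\Pp(U>0)\ge1/e$.
\item[(b)] \cite{brascamp} If the density of $X$ is $e^{-\norm{x}_\Lambda^2/2}$ times a log-concave function, then $\mathrm{Cov}(X)\preceq\Lambda^{-1}$. Applied to all exponential tilts, this gives $\E e^{\ip{u,X-\E X}}\le e^{\norm{u}_{\Lambda^{-1}}^2/2}$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Slicing \cite{slicing}; see \cite{survey} for this form]\label{pr:slicing}
There is a universal $C_{\rm sl}$ such that every isotropic log-concave density on $\R^k$ is bounded by $C_{\rm sl}^k$.
\end{proposition}

\begin{proposition}[Third moments {\cite[Theorem 1.2 and proof of Theorem 1.1]{letwin}}]\label{pr:third}
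If $U$ is isotropic and log-concave, then $\norm{\E[\ip{U,u}UU^\top]}_F^2\le8\norm u^2$ for every $u$.
\end{proposition}

\begin{proposition}[Stochastic localization \cite{eldan,survey}]\label{pr:local}
Let $X$ be log-concave and let $Z$ be an independent standard Brownian motion. Let $(\mathcal F_s)$ be the filtration of $sX+Z_s$, and put
\[
a_s=\E[X\mid\mathcal F_s],\quad A_s=\mathrm{Cov}(X\mid\mathcal F_s),\quad
H_{k,s}=\E\bigl[(X-a_s)_k(X-a_s)(X-a_s)^\top\mid\mathcal F_s\bigr].
\]
There is a standard $(\mathcal F_s)$-Brownian motion $W$ such that
\[
da_s=A_s\,dW_s,\qquad dA_s=\sum_kH_{k,s}\,dW_{k,s}-A_s^2\,ds .
\]
\end{proposition}

\begin{proposition}[Log-concave projection {\cite[Theorem 2.2 and Remark 2.3]{dss}}]\label{pr:proj}
Let $\nu$ have a density and a finite mean. Among upper semicontinuous concave functions tending to $-\infty$ at infinity, the functional $\psi\mapsto\int\psi\,d\nu-\int e^\psi dx$ attains a finite maximum. For the maximizer, $\nu'=e^\psi dx$ is a probability measure with the same mean as $\nu$, and $\E_{\nu'}g\le\E_\nu g$ for every lower semicontinuous convex $g$.
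\end{proposition}

We fix the constants
\begin{equation}\label{eq:const}
s_0=\frac1{4096\log(2d)},\qquad\kappa_d=\frac{1600}{s_0},\qquad
c_0=\frac1{2\pi eC_{\rm sl}^2},\qquad\lambda_d=\frac{\kappa_d}{c_0}.
\end{equation}

\subsection{Proof of Proposition~\ref{pr:basic}}

\begin{proof}
Almost surely $f$ is finite on a set of positive measure. It also has an affine minorant. Thus $F$ is finite and may be differentiated under the integral. This gives the gradient formula and $\nabla^2F=\Lambda-\Lambda\,\mathrm{Cov}(\nu_n)\Lambda$. Proposition~\ref{pr:classical}(b) gives the Hessian bounds. Finally, $q_j(y_j\mid x_j)$ is the ratio of the normalizing constants of $\nu_j$ and $\nu_{j-1}$, so the product of these terms is $e^{-F(w)}$.
\end{proof}

\subsection{Proof of Lemma~\ref{le:compare}}

Both statements are affine invariant, so let $X$ be isotropic. Apply Proposition~\ref{pr:local} with $Z$ independent of $(X,\D)$. Let $\tau$ be the first time at which an eigenvalue of $A_s$ leaves $(1/2,2)$, and put $\sigma=\min\{\tau,s_0\}$.

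\subsubsection{A supporting lemma}

\begin{lemma}\label{le:exit}
$\Pp(\tau\le s_0)\le1/(2d)$.
\end{lemma}

\begin{proof}
The law of $X$ given $\mathcal F_s$ is log-concave. Write $X-a_s=A_s^{1/2}U$, with $U$ conditionally isotropic. For a unit vector $u$ and $s\le\tau$, Proposition~\ref{pr:third} gives
\[
u^\top\sum_kH_{k,s}^2\,u
=\norm[\big]{A_s^{1/2}\,\E[\ip{U,A_s^{1/2}u}UU^\top\mid\mathcal F_s]\,A_s^{1/2}}_F^2
\le8\norm{A_s}_{\rm op}^3\le64 .
\]
For symmetric $M$ and $H$, in an eigenbasis of $M$ with eigenvalues $\mu_i$,
\[
\frac{d^2}{d\varepsilon^2}\Big|_{\varepsilon=0}\tr e^{M+\varepsilon H}
=\sum_{i,l}\frac{e^{\mu_i}-e^{\mu_l}}{\mu_i-\mu_l}H_{il}^2
\le\sum_{i,l}\frac{e^{\mu_i}+e^{\mu_l}}2H_{il}^2=\tr(e^MH^2),
\]
where the quotient means $e^{\mu_i}$ if $\mu_i=\mu_l$. Put $M_s=\int_0^{s\wedge\tau}\sum_kH_k\,dW_k$. By It\^o's formula, $e^{-32b^2s}\tr e^{bM_s}$ is a nonnegative supermartingale for each real $b$.

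On $\{\tau\le s_0\}$ we have $A_\tau=I+M_\tau-\int_0^\tau A_s^2ds$, and the integral has norm at most $4s_0\le1/4$. Hence $\norm{M_\tau}_{\rm op}\ge1/4$. Optional stopping with $b=\pm1/(256s_0)$ yields
\[
\Pp(\tau\le s_0)\le2d\,e^{32b^2s_0-|b|/4}=2d\,e^{-1/(2048s_0)}=\frac1{2d}.\qedhere
\]
\end{proof}

\subsubsection{Completing the proof of Lemma~\ref{le:compare}}

\begin{proof}[Proof of part (a)]
Put $X'=X-a_{s_0}+a_\sigma$. By conditional Jensen and Lemma~\ref{le:exit},
\[
\E\norm{X-X'}^2=\E\norm{a_{s_0}-a_\sigma}^2\le\E[\mathbf 1_{\tau\le s_0}\tr A_\tau]\le1 .
\]
Given $\mathcal F_{s_0}$, the density of $X$ is $e^{-s_0\norm x^2/2}$ times a log-concave function. The martingale $\ip{u,a_{s\wedge\sigma}}$ has quadratic variation at most $4s_0\norm u^2$. So Proposition~\ref{pr:classical}(b) gives
\[
\E e^{\ip{u,X'}}\le e^{\norm u^2/(2s_0)}\,\E e^{\ip{u,a_\sigma}}
\le e^{(1/s_0+4s_0)\norm u^2/2}\le e^{\kappa_d\norm u^2/2}.
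\]
By the variational formula for relative entropy, for every $u$,
\[
\ip{u,\E[X'\mid\D]}\le\KL(P_{X'\mid\D}\,\|\,P_{X'})+\kappa_d\norm u^2/2 .
\]
Optimizing over $u$ and averaging gives $\E\norm{\E[X'\mid\D]}^2\le2\kappa_dI(X';\D)$. Since $X'$ is a function of $X$ and independent noise, $I(X';\D)\le I(X;\D)$. Therefore
\[
\E\norm{\E[X\mid\D]}^2\le2\,\E\norm{\E[X'\mid\D]}^2+2\,\E\norm{X-X'}^2\le4\kappa_dI(X;\D)+2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
The function $f$ is finite on the interior of the support of $X$, which contains $0$. Take $g\in\partial f(0)$ and put
\[
f_0=f-f(0)-\ip{g,\cdot}\ge0,\qquad v=\E f_0(X)=\E f(X)-f(0).
\]

\emph{Step 1: a small ball.} Let $\norm x\le1/10$. The convex set $\{f_0<f_0(x)\}$ does not contain $x$, so it misses an open halfspace whose boundary passes through $x$. By Proposition~\ref{pr:classical}(a), $X$ lies in this halfspace with probability at least $1/e-1/10>1/4$. Thus
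\begin{equation}\label{eq:ball}
f_0(x)\le4v\qquad\text{whenever }\norm x\le1/10 .
\end{equation}

\emph{Step 2: extracting a Gaussian.} Let $\tilde A_s=A_s$ for $s\le\tau$ and $\tilde A_s=I$ afterwards. Put $P_s=\frac12\tilde A_s^{-1}\preceq I$ and $Q_s=(I-P_s^2)^{1/2}$. With a further independent Brownian motion $W'$, define
\[
dB=P\,dW+Q\,dW',\qquad dB'=Q\,dW-P\,dW'.
\]
The matrices $P,Q$ commute and satisfy $P^2+Q^2=I$. By L\'evy's theorem $(B,B')$ is a standard Brownian motion in $\R^{2d}$, and $dW=P\,dB+Q\,dB'$. Hence
\[
a_\sigma+(W_{s_0}-W_\sigma)=\int_0^{s_0}\tilde A\,dW=\tfrac12B_{s_0}+\int_0^{s_0}\tilde AQ\,dB'.
\]
Every bounded function of $B_{s_0}$ is a constant plus a stochastic integral against $B$, and so is orthogonal to the last integral. Conditioning on $B_{s_0}$ gives
\[
\tfrac12B_{s_0}=U+V,\qquad U=\E[a_\sigma\mid B_{s_0}],\quad V=\E[W_{s_0}-W_\sigma\mid B_{s_0}].
\]
By Jensen's inequality, $\E f_0(U)\le\E f_0(a_\sigma)\le v$ and $\E\norm V^2\le ds_0\Pp(\tau\le s_0)\le s_0/2$. By Markov's inequality, each of the events $f_0(U)>16v$ and $\norm V>1/10$ has probability at most $1/16$. Outside them, \eqref{eq:ball} and convexity give $f_0((U+V)/2)\le10v$. Since $f_0(0)=0$, it follows that $f_0((U+V)/20)\le v$. Now $(U+V)/20=B_{s_0}/40$ has law $\Nor(0,I/\kappa_d)$. So this law gives mass at least $7/8$ to the convex set $\mathcal K=\{f_0\le v\}$.

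\emph{Step 3: smaller covariances.} Let $G'\sim\Nor(0,I/\kappa_d-\Gamma)$ be independent of $G$. Both $G+G'$ and $G-G'$ have law $\Nor(0,I/\kappa_d)$. With probability at least $3/4$ both lie in $\mathcal K$, and then so does $G$. Also $\Pp(\ip{g,G}\le0)\ge1/2$. With probability at least $1/4$ both events hold, and then $f(G)\le f(0)+v=\E f(X)$.
\end{proof}

\subsection{Proof of Lemma~\ref{le:envelope}}

\begin{proof}
By affine invariance, let $\rho=e^{-V}$ be isotropic, with $V$ convex and lower semicontinuous. Then $\Lambda\succeq\lambda_dI$. We may assume that $\E_\nu f$ and $\KL(\nu\|\rho)$ are finite. Write $h$ for differential entropy. Then $\KL(\nu\|\rho)=\E_\nu V-h(\nu)$. Both terms are finite, because $V$ is bounded below and $\nu$ has finite second moments.

\emph{Step 1: we may assume that $\nu$ is log-concave.} Let $\nu'=e^\psi dx$ be given by Proposition~\ref{pr:proj}. The function $t\mapsto t\int\psi\,d\nu-\int e^{t\psi}dx$ on $(0,\infty)$ is maximal at $t=1$. Differentiating there gives $\int\psi\,d\nu=-h(\nu')$. Thus $h(\nu')-h(\nu)=\KL(\nu\|\nu')\ge0$. Also $\E_{\nu'}V\le\E_\nu V$, so $\KL(\nu'\|\rho)\le\KL(\nu\|\rho)$. The mean is unchanged and $\E_{\nu'}f\le\E_\nu f$. We may therefore replace $\nu$ by $\nu'$.

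\emph{Step 2: thin directions cost information.} Let $A$ be the covariance of $\nu$, with eigenvalues $\alpha_1,\dots,\alpha_d$. Let $E$ be spanned by the eigenvectors with $\alpha_l<c_0$, and let $\nu_E,\rho_E$ be the marginals on $E$. The law $\rho_E$ is isotropic and log-concave. We apply data processing, Proposition~\ref{pr:slicing}, and the fact that Gaussians maximize entropy for a given covariance. With $\log_+=\max\{\log,0\}$, this gives
\begin{equation}\label{eq:thin}
\KL(\nu\|\rho)\ge\KL(\nu_E\|\rho_E)\ge-h(\nu_E)-(\dim E)\log C_{\rm sl}
\ge\frac12\sum_{l=1}^d\log_+\frac{c_0}{\alpha_l}.
\end{equation}
If $E=\{0\}$, the resulting bound is trivial.

\emph{Step 3: a Gaussian inside $\nu$.} Let $J=\Lambda^{1/2}A\Lambda^{1/2}/\kappa_d$, and obtain $J'$ from $J$ by truncating its eigenvalues at $1$. Put $\Gamma=\Lambda^{-1/2}J'\Lambda^{-1/2}$, so that $\Gamma\preceq A/\kappa_d$. The matrix $J$ has the same eigenvalues as $A^{1/2}\Lambda A^{1/2}/\kappa_d\succeq A/c_0$. Hence $-\log\det J'\le\sum_l\log_+(c_0/\alpha_l)$. For $\gamma'=\Nor(m_\nu,\Gamma)$ and $\gamma=\Nor(w,\Lambda^{-1})$, we obtain from \eqref{eq:thin} that
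\begin{align}
\KL(\gamma'\|\gamma)&=\tfrac12\bigl(\norm{m_\nu-w}_\Lambda^2+\tr J'-d-\log\det J'\bigr)\nonumber\\
&\le\tfrac12\norm{m_\nu-w}_\Lambda^2+\KL(\nu\|\rho).\label{eq:gausskl}
\end{align}

\emph{Step 4: change of measure.} Let $\mathcal K=\{f\le\E_\nu f\}$. Lemma~\ref{le:compare}(b), applied to $\nu$, gives $\gamma'(\mathcal K)\ge1/4$. Data processing for the indicator of $\mathcal K$ then gives
\[
\KL(\gamma'\|\gamma)\ge\tfrac14\log\frac1{\gamma(\mathcal K)}-\log2 .
\]
Restricting the integral that defines $F$ to $\mathcal K$, we get
\[
F(w)\le\E_\nu f+\log\frac1{\gamma(\mathcal K)}\le\E_\nu f+4\,\KL(\gamma'\|\gamma)+4\log2 .
\]
Substituting \eqref{eq:gausskl} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
We may assume that $I_0=I(\theta^*;\D)$ is finite. Apply Lemma~\ref{le:envelope} with $\nu$ equal to the conditional law of $\theta^*$ given $\D$. Then $\E\,\KL(\nu\|\rho)=I_0$ and $\E m_\nu=w^*$. Calibration and Lemma~\ref{le:compare}(a) give
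\[
\E\norm{m_\nu-w}_\Lambda^2
\le4\lambda_d\bigl(\E\norm{m_\nu-w^*}_{\Sigma^{-1}}^2+\norm{w-w^*}_{\Sigma^{-1}}^2\bigr)
\le4\lambda_d(4\kappa_dI_0+3).
\]
Therefore
\begin{equation}\label{eq:master}
\E\bigl(F(w)-\E[f(\theta^*)\mid\D]\bigr)_+\le(32\lambda_d\kappa_d+4)\,I_0+24\lambda_d+3 .
\end{equation}
This proves (a). Under Assumption~\ref{as:loss}, $F(w)-f(\theta^*)$ is a log-likelihood ratio, so $\E e^{f(\theta^*)-F(w)}\le1$ and its negative part is integrable. We may thus compute its expectation by conditioning on $\D$. Part (b) follows from \eqref{eq:master}, Proposition~\ref{pr:basic} and $I_0=\Reg^*$.
\end{proof}

\subsection{Proof of Corollary~\ref{co:test}}

\begin{proof}
(a) With i.i.d.\ features, the $j$th term of the regret is the expected excess test loss of $q_j$. In particular, $\Reg^*=\sum_{j<n}r_j^*$. By convexity of $-\log$, the averaged predictor has expected excess test loss at most $\Reg(w)/n$.

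(b) We use the centroid argument of \cite{tukey}. If step $j$ is a mistake, then $p_{\bar\theta_{j-1}}(y_j\mid x_j)\le1/2$. So the convex set $\{\theta:p_\theta(y_j\mid x_j)>1/2\}$ does not contain the mean of the log-concave law $\nu_{j-1}$. By separation and Proposition~\ref{pr:classical}(a), it has mass at most $1-1/e$. Hence $q_j(y_j\mid x_j)\le1-1/(2e)$, and this step has loss at least $1/(2e)$. All losses are nonnegative, so there are at most $2eF(w)$ mistakes.

Let $L^*=\E f(\theta^*)+\Reg^*$ be the least expected cumulative loss of any predictor. Since $f\ge0$, Theorem~\ref{th:main} gives $\E F(w)\le C\log^2(2d)(L^*+1)$. Turn the given classifier into a predictor that puts mass $n/(n+1)$ on its guess and spreads the rest evenly. This shows that $L^*\le1+M^*\log((n+1)K)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:alg} and Corollary~\ref{co:net}}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
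Assume that $\Reg^*<\infty$, and choose coordinates in which $\Lambda=I$. We first bound the stochastic gradient $g=\nabla F(w)$ by the regret. For $\zeta\sim\Nor(0,I)$, smoothness gives
\[
\E_\zeta e^{-F(w+\zeta)}\ge e^{-F(w)}\,\E_\zeta e^{-\ip{g,\zeta}-\norm\zeta^2/2}
=e^{-F(w)}\,2^{-d/2}e^{\norm g^2/4}.
\]
The left side is the likelihood assigned to the labels by the Bayes predictor with prior $\Nor(w,2I)$. That predictor has nonnegative regret. Taking logarithms and expectations, we get
\begin{equation}\label{eq:self}
\E\norm g^2\le4\,\Reg(w)+2d .
\end{equation}
The right side is finite at $w^*$, since $\Reg(w^*)\le\mathcal B$. By Proposition~\ref{pr:basic}, $\Reg$ is then finite everywhere, convex and $1$-smooth, with gradient $\E g$. It is nonnegative, so $\norm{\nabla\Reg}^2\le2\,\Reg$.

The server update is $w_{t+1}=w_t-\beta g_t$, where $g_t$ is the average of $S$ independent gradients at $w_t$. By \eqref{eq:self},
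\[
\E[\norm{g_t}^2\mid w_t]\le2\,\Reg(w_t)+\frac{4\,\Reg(w_t)+2d}S\le6\,\Reg(w_t)+\frac{2d}S .
\]
Put $\Delta_t=\E\norm{w_t-w^*}^2$. Convexity gives
\[
\Delta_{t+1}\le\Delta_t-(2\beta-6\beta^2)\,\E\,\Reg(w_t)+2\beta\mathcal B+2\beta^2d/S .
\]
Since $2\beta-6\beta^2\ge\beta$, summing over $t$ proves the bound. The last claim follows from $\Lambda\preceq4\lambda_d\Sigma^{-1}$ and $\lambda_d=\mathcal O(\mathcal B)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:net}]
Take a $B^{-1}$-net of the ball of radius $B$, and a $\frac12B^{-2}$-net, in operator norm, of $\{\hat\Sigma:B^{-2}I\preceq\hat\Sigma\preceq B^2I\}$. By the volume bound, their product $\mathcal G$ can be chosen with $\log|\mathcal G|\le Cd^2\log B$. To $(w,\hat\Sigma)\in\mathcal G$ associate $\Lambda=2\lambda_d\hat\Sigma^{-1}$. Some pair satisfies $\norm{w-w^*}_{\Sigma^{-1}}\le1$ and $\frac12\Sigma\preceq\hat\Sigma\preceq\frac32\Sigma$, and Theorem~\ref{th:main} applies to it.

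Predict the concatenated data of the $N$ clients by the Bayes mixture of the $|\mathcal G|$ predictors \eqref{eq:pred}, with uniform initial weights. Its total loss exceeds that of each of them by at most $\log|\mathcal G|$. Its total regret is therefore at most $N\mathcal B+\log|\mathcal G|$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

\begin{proof}
Put $n=\lfloor\sqrt d\rfloor$, $r=\lfloor(\log d)/40\rfloor$ and $k=r^2$. Split the first $n^2$ coordinates of $\theta$ into blocks $\theta^{(1)},\dots,\theta^{(n)}\in\R^n$. Any remaining coordinates are independent standard Gaussians and do not affect the labels.

\emph{The model.} Let $\Omega$ be the set of $k$-element subsets of $\{1,\dots,n\}$. The label set is $\{0\}\cup\Omega$. At step $j$ the scores are
\[
z_0=0,\qquad z_\omega=\frac1k\sum_{l\in\omega}\theta_l^{(j)}-9\quad(\omega\in\Omega),
\]
and label $y$ has probability proportional to $e^{az_y}$. We choose $a$ at the end. Call the label with the largest score the \emph{hard label}. It is unique for almost every $\theta$.

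\emph{The populations.} For $\omega\in\Omega$ let $u=\mathbf 1_\omega/r$, a unit vector. Let $U$ be uniform on $[-\sqrt3,\sqrt3]^n$, and let $\xi+1$ be an independent standard exponential variable. Define $\rho_\omega$ as the law of
\[
X=U-\ip{U,u}u+\xi u .
\]
It is log-concave and centered, with covariance $(I-uu^\top)+uu^\top=I$. The family consists of all products $\rho_{\omega_1}\otimes\dots\otimes\rho_{\omega_n}$.

We have $|X_l|\le\sqrt3$ for $l\notin\omega$ and $|X_l-\xi/r|\le2\sqrt3$ for $l\in\omega$. The average of $X$ over $\omega$ is exactly $\xi/r$. If $\xi/r\le3\sqrt3$, then every coordinate is at most $5\sqrt3<9$, and the hard label is $0$. Otherwise $\omega$ indexes the $k$ largest coordinates, and the best score in $\Omega$ is $z_\omega=\xi/r-9$. So, almost surely, the hard label is $\omega$ if $\xi>9r$ and is $0$ otherwise. The first event has probability $p=e^{-9r-1}$.

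\emph{Entropies.} Let $h_2$ be the binary entropy. Under every population in the family, the $n$ hard labels have entropy
\[
H_0=n\,h_2(p),\qquad np\le H_0\le np\log(e/p)=np(9r+2).
\]
For large $d$ we have $np\ge\lfloor\sqrt d\rfloor e^{-1}d^{-9/40}\ge2d^{1/4}$. Let $\bar\rho$ be the uniform mixture of the family. Under $\bar\rho$ the hard labels are independent, and a nonzero label is uniform on $\Omega$. For large $d$ their entropy is
\[
H_1=n\Bigl(h_2(p)+p\log\binom nk\Bigr)\ge npk\log\frac nk\ge\frac13\,npr^2\log d .
\]
Hence $H_1\ge c'\log^2d\cdot H_0$ for a universal $c'>0$.

\emph{Conclusion.} Fix any law of $\theta^*$ with a density, and let $a\to\infty$. By dominated convergence, the law of the labels tends to that of the hard labels, and their conditional entropy given $\theta^*$ tends to zero. So $I(\theta^*;\D)$ tends to the entropy of the hard labels. The family is finite. We can thus fix $a$ such that $H_0/2\le\Reg^*\le2H_0$ for every member, and $\Reg^*(\bar\rho)\ge H_1/2$. The regret of any predictor, averaged over the family, is its regret under $\bar\rho$, and so is at least $H_1/2$. For some member it is therefore at least $\frac{c'}4\log^2d\cdot\Reg^*$.
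\end{proof}

\subsection{Proof of Propositions~\ref{pr:prox} and~\ref{pr:needed}}

\begin{proof}[Proof of Proposition~\ref{pr:prox}]
Write $\theta=(\theta^0,\dots,\theta^n)$, and likewise for $w$. After reflecting the first coordinate, we may assume $w^0\le0$. At step $j$ the label is $y_j\in\{\pm1\}$, with probability $(1+e^{-y_jz_j(\theta)})^{-1}$, where
\[
z_j(\theta)=a\bigl(\theta^0-1+\delta(\theta^j-w^j)\bigr).
\]
Choose $\delta>0$ small and then $a$ large, so that two conditions hold. First, except with probability $\min\{1/n,0.005\}$, all labels equal the sign of $\theta^{*0}-1$. Second, $an\,e^{-a\delta^2/n}<\lambda$. Repeating the first label then makes at most $2$ mistakes in expectation. Since $\Pp(\theta^{*0}>1)>0.158$, all labels are positive with probability at least $0.15$. We show that on this event every proximal prediction is wrong.

Let $\theta=\hat\theta_j$ with $0\le j<n$. Coordinate $j+1$ does not occur in the loss, so $\theta^{j+1}=w^{j+1}$ and $z_{j+1}(\theta)=a(\theta^0-1)$. It suffices to show that $\theta^0<1$, which is clear for $j=0$. For $j\ge1$, uniqueness of the minimizer and symmetry show that $z_1(\theta),\dots,z_j(\theta)$ have a common value $z$. With $b=(1+e^z)^{-1}$, the optimality conditions are
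\[
\lambda^{(j)}(\theta^0-w^0)=ajb,\qquad\lambda^{(j)}(\theta^l-w^l)=a\delta b\quad(1\le l\le j).
\]
Suppose that $\theta^0\ge1$. The first condition gives $ab\ge\lambda^{(j)}/n$. The second then gives $\theta^l-w^l\ge\delta/n$, so $z\ge a\delta^2/n$. Hence $\lambda\le\lambda^{(j)}\le anb\le an\,e^{-a\delta^2/n}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:needed}]
In both examples the labels are functions of $\theta^*$, so $\Reg^*$ is their entropy. As in the proof of Theorem~\ref{th:lower}, the worst-case regret of any predictor is at least their entropy under any mixture of the family.

(a) Let $n=d$ and $y_j=\mathbf 1\{\theta^*_j>0\}$. Each loss is zero on a halfspace and infinite elsewhere, so it is convex. For an orthonormal basis $(u_l)$, let the population be uniform on the $2d$ points $\pm\sqrt d\,u_l$. It is isotropic, and the labels have entropy at most $\log(2d)$. For a uniformly random basis, the labels are uniform on $\{0,1\}^d$ and have entropy $d\log2$.

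(b) By the Gilbert--Varshamov bound there is $\Omega\subset\{\pm1\}^d$ of size $\lceil e^{d/100}\rceil$ with pairwise Hamming distances at least $d/4$. Let $\rho_\omega$ be the law of $(\omega_l\xi_l)_{l\le d}$, where the $\xi_l+1$ are independent standard exponential variables. It is isotropic and log-concave. Take $n=1$, and let the label be the first $\omega'\in\Omega$ for which $\theta^*$ lies in the support of $\rho_{\omega'}$, or a fixed codeword if there is none. Under $\rho_\omega$, membership in the support of $\rho_{\omega'}$ requires $\xi_l\le1$ wherever $\omega_l\ne\omega'_l$. So the label differs from $\omega$ with probability at most $(|\Omega|-1)(1-e^{-2})^{d/4}\le e^{-d/40}$. Its entropy is therefore at most $1$ for large $d$. Under the uniform mixture, Fano's inequality shows that its entropy is at least $(1-e^{-d/40})\log|\Omega|-\log2$.
\end{proof}

\end{document}
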